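# How many known predictors can model-free conditional screening afford?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Huo, Wen, and Yu (2020) screen $p$ predictors given $q$ known ones. They cut the known predictors at random thresholds and measure the signal by an averaged sliced inverse regression trace. We determine the cost of $q$ under their signal condition. We assume that the candidate predictors are centred normal, well conditioned and independent of the known ones, and that the slices are fixed with conditional probabilities bounded below. For every known distribution of the conditioning vector, we find the minimax sample size for sure screening, up to a factor $\log n$ and constant factors in the signal. For independent continuous conditioning variables, with signal $n^{-b_0}$, $\log p\asymp n^{b_1}$ and $b_0+b_1<1$, there is a sharp threshold at $q=a^*\log n$. Below it, sure screening is possible even with unknown marginals. Above it, every procedure retaining at most $\sqrt p$ predictors fails on a model with one active predictor. The constant $a^*$ is given by a variational problem for the Anderson–Darling operator. For $b_0=b_1=1/4$ it lies between 17 and 20, although no sample stratum holds two observations once $q\ge7.5\log n$, with probability tending to one.

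**KEYWORDS** Conditional screening; minimax lower bound; partial sufficient dimension reduction; trace pursuit

**MATHEMATICS SUBJECT CLASSIFICATION** 62G10; 62C20

## 1. Introduction

Feature screening aims to reduce a very large set of predictors to a short list that still contains all the active ones. Fan and Lv (2008) called this the sure screening property. Barut, Fan, and Verhasselt (2016) showed how predictors already known to matter can assist screening in generalised linear models.

Huo, Wen, and Yu (2020) removed the model assumption. They combined forward trace pursuit (Yu, Dong, and Zhu 2016) with partial discretisation–expectation estimation (Feng, Wen, Yu, and Zhu 2013). The $q$ known predictors are cut at a random threshold vector, sliced inverse regression (SIR; Li 1991) is applied within the $2^q$ strata, and the result is averaged over thresholds. Their Theorem 3.2 states that sure screening holds when the trace signal is at least of order $n^{-b_0}$, $\log p=O(n^{b_1})$, there are $O(n^{b_2})$ active predictors, and $2b_0+b_1+2b_2<1$.

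The number $q$ does not appear in this inequality. Huo et al. observe that the strata become thin when $q$ is large, and they then cut one coordinate at a time. It is natural to ask whether the difficulty belongs to the estimator or to the problem.

Existing lower bounds do not answer this question. Those for sparse SIR (Neykov, Lin, and Liu 2016; Lin, Li, Huang, and Liu 2021) have no conditioning variables. Minimax theory for conditional independence testing (Canonne, Diakonikolas, Kane, and Stewart 2018; Neykov, Balakrishnan, and Wasserman 2021) measures the signal in total variation, under discreteness or smoothness assumptions. Ingster and Suslina (2005) detect smooth functions of many variables in white noise. Thams and Lundborg (2026) bound the bias caused by coarsening the conditioning variable. We know of no earlier result that identifies how large $q$ may be under the trace signal condition.

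In this article we give a lower bound for all screening procedures and a procedure that nearly attains it. Both hold under Condition 2.1 below, for any known distribution of the conditioning vector. For independent continuous coordinates they yield a sharp threshold for $q$. The threshold is not given by the usual count of eigenvalues. An inverse regression function is bounded pointwise, and this restricts the least favourable models enough to change the exponent.

Several tools are borrowed. The arcsine argument in the lower bound is that of Nesterov (1998). Our statistic is a cross U-statistic in the sense of Kim and Ramdas (2024), and is close to the projected covariance measure of Lundborg, Kim, Shah, and Samworth (2024). The contraction argument for forward selection is in the spirit of Das and Kempe (2011). Our variational constant resembles an optimised sandwiched Rényi divergence. Interpolation, fixed-point equations and exact tensor-power exponents appear in that setting in Beigi (2013), Hayashi and Tomamichel (2016), and Li, Yao, and Hayashi (2023), respectively.

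Section 2 describes the model. Section 3 contains the main results, and Section 4 gives their numerical consequences. Section 5 concludes. All proofs are in the Appendix.

## 2. Partial sufficient dimension reduction by discretisation

We observe $n$ independent copies of $(Y,\mathbf X,\mathbf W)$. The candidates form $\mathbf X\in\mathbb R^p$, and the known predictors form $\mathbf W\in\mathbb R^q$, whose distribution is $\nu$. The active set $\mathcal A$ is the smallest set such that $Y\perp\!\!\!\perp\mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},\mathbf W)$.

Let $\mathbf T\sim\nu$ be independent of $(Y,\mathbf X,\mathbf W)$, and put
$$\mathbf W(\mathbf T)=(I\{W_1\le T_1\},\ldots,I\{W_q\le T_q\}).$$
Fix a partition of the real line into nonempty slices $J_1,\ldots,J_H$, and write $I_h=I\{Y\in J_h\}$. When $\mathbf X$ is centred, has covariance $\boldsymbol\Sigma$ and is independent of $\mathbf W$, the averaged SIR trace of an index set $\mathcal F$ is
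$$
\operatorname{tr}(\mathbf M_{\mathcal F})=\mathrm E\sum_{h=1}^H\frac{\|\boldsymbol\Sigma_{\mathcal F}^{-1/2}\,\mathrm E\{\mathbf X_{\mathcal F}I_h\mid\mathbf W(\mathbf T),\mathbf T\}\|^2}{\mathrm E\{I_h\mid\mathbf W(\mathbf T),\mathbf T\}}.\tag{1}
$$
Huo et al. leave the weights of the strata implicit. We weight strata by their probabilities, as in the partial SIR of Chiaromonte, Cook, and Li (2002).

**Condition 2.1:** For fixed constants $\kappa\ge1$, $H\ge2$ and $0<\pi_0\le1/H$:

(a) $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$ is independent of $\mathbf W$, and the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/\kappa,\kappa]$;

(b) $\Pr(Y\in J_h\mid\mathbf W)\ge\pi_0$ for every $h$;

(c) $\displaystyle\min_{\mathcal F:\,\mathcal A\not\subseteq\mathcal F}\ \max_{j\in\mathcal A\setminus\mathcal F}\{\operatorname{tr}(\mathbf M_{\mathcal F\cup j})-\operatorname{tr}(\mathbf M_{\mathcal F})\}\ge\delta$.

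Let $\mathcal P(\delta)$ be the class of distributions satisfying Condition 2.1 with $\mathbf W\sim\nu$. The letters $c$ and $C$ denote positive constants depending only on $\kappa,H,\pi_0$.

Part (c) is Condition 3.1(a) of Huo et al. Normality and the eigenvalue bounds come from their Condition 3.1(b,c). Independence is implicit there when the support of $\nu$ is a product set: they require $\mathbf X$ to be normal both overall and in every stratum, and a finite mixture of normal laws is normal only if its components coincide (Yakowitz and Spragins 1968). The zero mean, the common slices and part (b) are our additions. They restrict our upper bounds, but do not weaken our lower bounds. We assume nothing about $|\mathcal A|$.

Discretisation acts through one operator on $L^2(\nu)$, defined by
$$
\langle m,Km\rangle=\mathrm E\big[\mathrm E\{m(\mathbf W)\mid\mathbf W(\mathbf T),\mathbf T\}^2\big].\tag{2}
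$$
It is an average of orthogonal projections of rank at most $2^q$. Hence $K$ has finite trace, $0\preceq K\preceq I$ and $K1=1$.

If $\mathbf W$ has independent continuous coordinates, a monotone change of scale makes it uniform on $[0,1]^q$. The spectrum is then that of Anderson and Darling (1952).

**Proposition 2.1:** *If $\nu$ is uniform on $[0,1]^q$, then $K=k^{\otimes q}$. The eigenfunctions of $k$ are the orthonormal Legendre polynomials $L_i$ on $[0,1]$. Its eigenvalues are $\lambda_0=1$ and $\lambda_i=1/\{i(i+1)\}$ for $i\ge1$.*

## 3. The limits of conditional screening

We identify Hilbert–Schmidt operators with their kernels. We write $\|\cdot\|_r$ for Schatten norms and $\langle\Gamma,K\rangle=\operatorname{tr}(\Gamma K)$. Let $\mathcal C$ be the set of covariance kernels with variance at most one:
$$
\mathcal C=\Big\{\Gamma=\sum_if_i\otimes f_i:\ \sum_if_i(w)^2\le1\text{ for }\nu\text{-almost every }w\Big\}.
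$$
Equivalently, $\Gamma\succeq0$ and $\operatorname{tr}(1_E\Gamma1_E)\le\nu(E)$ for all measurable $E$. Since the trace is lower semicontinuous on positive operators, $\mathcal C$ is closed and convex in the Hilbert–Schmidt norm. For $0<\delta\le1$, define
$$
\omega(\delta)=\min\{\|\Gamma\|_2:\ \Gamma\in\mathcal C,\ \langle\Gamma,K\rangle\ge\delta\},\qquad
n_*(\delta)=\frac{\log p}{\delta}+\frac{\sqrt{\log p}}{\omega(\delta)}.\tag{3}
$$
The Cauchy–Schwarz inequality and the constant kernel give $\delta/\|K\|_2\le\omega(\delta)\le\delta$.

**Theorem 3.1:** *Let $\nu$ be arbitrary, $p\ge2$ and $0<\delta\le1/(5H)$. For every procedure $\widehat{\mathcal A}$ with $|\widehat{\mathcal A}|\le\sqrt p$, there is a distribution in $\mathcal P(\delta)$, with $\boldsymbol\Sigma=\mathbf I_p$ and $|\mathcal A|=1$, under which*
$$
\Pr(\mathcal A\subseteq\widehat{\mathcal A})\le\frac{72\,[1+\min\{nH\delta,\ n^2\omega(5H\delta)^2\}]}{\log p}.
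$$

Thus sure screening is impossible when $p\to\infty$ and $n=o\{n_*(5H\delta)\}$. The procedure may know $\nu$, $\boldsymbol\Sigma$ and $|\mathcal A|$.

To approach this bound, we replace $K$ by a smaller operator that still detects bounded functions.

**Proposition 3.1:** *For every $0<\eta\le1$ there is an operator $G$ such that*
$$
0\preceq G\preceq I,\qquad\langle m,Gm\rangle\ge\langle m,Km\rangle-\eta\quad\text{whenever }|m|\le1,\tag{4}
$$
*and $\|G\|_2\le\eta/\omega(\eta)$.*

Take this $G$ with $\eta=\pi_0\delta/(4H\kappa^4)$. Put $R=\lceil8\kappa^2\log n\rceil$, $N=\lfloor n/(3R)\rfloor$ and $s_0=\lfloor N/(4R)\rfloor$. Starting from $\mathcal F=\varnothing$, repeat the following $R$ times. Each round uses three fresh batches $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of $N$ observations.

1. On $\mathcal B_1$, find the least squares coefficient $\hat{\mathbf a}_j$ of $X_j$ on $\mathbf X_{\mathcal F}$ for each $j\notin\mathcal F$. Define $\xi_{jh}=(X_j-\hat{\mathbf a}_j^\top\mathbf X_{\mathcal F})I_h$.
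2. On $\mathcal B_2$, form the weight function $\hat g_{jh}(w)=N^{-1}\sum_{i\in\mathcal B_2}G(w,\mathbf W_i)\xi_{jh,i}$.
3. On $\mathcal B_3$, compute, with $0/0=0$,
$$
S_{jh}=\frac{\sum_{i\in\mathcal B_3}\xi_{jh,i}\,\hat g_{jh}(\mathbf W_i)}{\{\sum_{i\in\mathcal B_3}\hat g_{jh}(\mathbf W_i)^2\}^{1/2}}.
$$
Add to $\mathcal F$ the $s_0$ indices with the largest $\max_hS_{jh}$.

The final set $\widehat{\mathcal A}$ has at most $N/4\le n/\log n$ elements. The procedure uses $\nu$, $\delta$ and the constants of Condition 2.1. It does not use $\boldsymbol\Sigma$ or $|\mathcal A|$.

**Theorem 3.2:** *Let $\nu$ be arbitrary and known, $p\ge n$ and $0<\delta\le1$. If $n/\log n\ge C\,n_*(c\delta)$, then $\Pr(\mathcal A\subseteq\widehat{\mathcal A})\ge1-C/n$ for every distribution in $\mathcal P(\delta)$.*

Theorems 3.1 and 3.2 identify $n_*$ as the minimax sample size, up to a factor $\log n$ and constant factors in $\delta$. The constants do not depend on $q$ or $\nu$, so the whole cost of conditioning is the second term of (3).

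We now evaluate that term for independent continuous coordinates, writing $\omega_q$ for $\omega$. For $\theta\ge2$, put $\gamma=1-2/\theta$ and
$$
Z(\theta)=\inf_d\big\|d^{-\gamma/2}k^{1/2}\big\|_{2\theta}^{2\theta},\qquad
\zeta(\theta)=1+\sum_{i\ge1}\{i(i+1)\}^{-\theta}.\tag{5}
$$
The infimum is over positive probability densities $d$ on $[0,1]$, acting by multiplication. An operator outside the Schatten class has infinite norm. The choice $d=1$ gives $Z\le\zeta$, and $Z(2)=\zeta(2)=\pi^2/3-2$. Proposition 4.1 will show that $Z>1$.

**Proposition 3.2:** *Suppose that $\mathbf W$ has independent continuous coordinates.*

*(a) For all $q\ge1$, $0<\delta\le1$ and $\theta\ge2$, we have $\omega_q(\delta)^{-2}\le\delta^{-\theta}Z(\theta)^q$.*

*(b) For every $r>0$,*
$$
\lim_{q\to\infty}\frac1q\log\omega_q(e^{-rq})^{-2}=\inf_{\theta\ge2}\{\theta r+\log Z(\theta)\}.
$$

Part (a) with $\theta=2$ shows that conditioning does not change the order of $n_*$ when $q\le3.9\log\log p$. Part (b) shows that (a) has the exact exponent, and it leads to our main result.

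**Theorem 3.3:** *Suppose that $\mathbf W$ has independent continuous coordinates. Let $\delta\asymp n^{-b_0}$, $\log p\asymp n^{b_1}$ and $q/\log n\to a\in[0,\infty)$, where $b_0,b_1>0$ and $b_0+b_1<1$. Define*
$$
a^*=\sup_{\theta\ge2}\frac{2-b_1-\theta b_0}{\log Z(\theta)}\in(0,\infty).\tag{6}
$$

*(a) If $a<a^*$, there is a procedure with $|\widehat{\mathcal A}|\le n/\log n$ such that $\inf_{\mathcal P(\delta)}\Pr(\mathcal A\subseteq\widehat{\mathcal A})\to1$. It does not use the marginal distributions of $\mathbf W$.*

*(b) If $a>a^*$, every procedure with $|\widehat{\mathcal A}|\le\sqrt p$ has $\inf_{\mathcal P(\delta)}\Pr(\mathcal A\subseteq\widehat{\mathcal A})\to0$. This holds even if $\nu$ is known, $\boldsymbol\Sigma=\mathbf I_p$ and $|\mathcal A|=1$.*

If $b_0+b_1>1$, Theorem 3.1 rules out sure screening for every $q$. Apart from boundary cases, the exact replacement for $2b_0+b_1+2b_2<1$ in this setting is therefore
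$$
b_0+b_1<1\qquad\text{and}\qquad\theta b_0+b_1+a\log Z(\theta)<2\ \text{ for some }\theta\ge2.
$$

When the signal does not shrink, the cost of conditioning is polynomial in $q$.

**Proposition 3.3:** *Suppose that $\mathbf W$ has independent continuous coordinates. For fixed $0<\delta\le1/8$, as $q\to\infty$,*
$$
\log_2(1/\delta)-3-o(1)\le\frac{\log\omega_q(\delta)^{-2}}{\log q}\le\log_2(1/\delta)+o(1).
$$

The second term of $n_*$ is then $q^{\frac12\log_2(1/\delta)+O(1)}\sqrt{\log p}$. Up to a bounded shift in the exponent, each halving of the signal costs a factor $\sqrt q$.

## 4. Numerical consequences

### 4.1. The size of the threshold

The function $Z$ is close to the explicit series $\zeta$, but differs from it.

**Proposition 4.1:** *For every $\theta\ge2$,*
$$
0.85\log\zeta(\theta)\le\log\zeta(\theta)-(\theta-2)4^{-\theta}\le\log Z(\theta)\le\log\zeta(\theta).
$$
*The last inequality is strict for $\theta>2$.*

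For example, take $b_0=b_1=1/4$, which Huo et al. allow when $b_2<1/8$. Then $a^*=\sup_\theta(7-\theta)/\{4\log Z(\theta)\}$. Since $\log\zeta(5.5)<0.022$, we have $a^*>17$. In the other direction, Proposition 4.1 gives
$$
\log Z(\theta)\ge2^{-\theta}\{1-(\theta-3/2)2^{-\theta}\}.
$$
For $\theta\le5$, the braces are at least $0.81$ and $(7-\theta)2^\theta/4\le16$. For $\theta\ge5$, the corresponding bounds are $0.89$ and $17$. Hence $17<a^*<20$.

There is also a closed-form choice of $G$: keep the terms of the Legendre expansion of $K$ whose eigenvalues exceed $\eta$. This operator satisfies (4). Its rank and $\|G\|_2^2/\eta^2$ are both at most $\eta^{-\theta}\zeta(\theta)^q$. Our upper bound proofs use only (4) and a bound on $\|G\|_2/\eta$. This choice therefore attains (6) with $\zeta$ in place of $Z$, and covers every $a<0.85a^*$.

### 4.2. Comparison with estimators based on strata

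**Proposition 4.2:** *Suppose that $\mathbf W$ has independent continuous coordinates.*

*(a) Use $O(n)$ thresholds, either drawn independently from $\nu$ or equal to the observed $\mathbf W_i$. If $q\ge7.5\log n$, then with probability tending to one no stratum contains two observations.*

*(b) For every $q\ge2$, the class $\mathcal P(\delta)$ with $\delta=4(2\log2-1)^2/(\pi H)$ contains a model with one active predictor in which $Y$ and $\mathbf X$ are independent within every stratum formed by cutting one coordinate.*

In case (a), all slice means vanish after centring within strata, so the plug-in estimate of (1) carries no information. In case (b), the coordinatewise estimator has population value zero. For $b_0=b_1=1/4$ and $7.5<a\le17$, both defects are present, yet Theorem 3.3 gives sure screening uniformly over $\mathcal P(\delta)$. For $a\ge20$, no estimator can achieve this.

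## 5. Conclusions

Under Condition 2.1, with a polynomially small signal and $\log p$ a power of $n$, conditional screening can afford $a^*\log n$ independent continuous known predictors and no more. The limit can lie well beyond the point at which the sample strata become singletons. For dependent known predictors with a known joint distribution, the modulus $\omega$ still determines the answer.

We have not determined whether the factor $\log n$ in Theorem 3.2 is needed, or what happens at $a=a^*$. Our upper bounds do not cover an unknown dependence structure within $\mathbf W$, or slices that vary with the stratum. The procedure is designed to establish the boundary, and we have not studied its finite-sample performance.

## Appendix

For $j\notin\mathcal F$, let $X_{j|\mathcal F}=X_j-\mathbf a_j^\top\mathbf X_{\mathcal F}$ be the population regression residual. Put $m_{jh}(w)=\mathrm E(X_{j|\mathcal F}I_h\mid\mathbf W=w)$. Orthogonalising in (1) gives
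$$
\operatorname{tr}(\mathbf M_{\mathcal F\cup j})-\operatorname{tr}(\mathbf M_{\mathcal F})=\frac1{\operatorname{Var}(X_{j|\mathcal F})}\,\mathrm E\sum_h\frac{\mathrm E\{m_{jh}(\mathbf W)\mid\mathbf W(\mathbf T),\mathbf T\}^2}{\mathrm E\{I_h\mid\mathbf W(\mathbf T),\mathbf T\}}.\tag{A1}
$$

**Proof of Proposition 2.1:** Given $\mathbf T$, the projection in (2) is a tensor product. The coordinates of $\mathbf T$ are independent, so $K=k^{\otimes q}$. We have $k1=1$. If $\int m=0$, then
$$
\langle m,km\rangle=\int_0^1\frac{(\int_0^tm)^2}{t(1-t)}\,dt.
$$
Legendre's equation $\{t(1-t)L_i'\}'=-i(i+1)L_i$ gives $\int_0^tL_i=-\lambda_it(1-t)L_i'(t)$ for $i\ge1$. It also gives $\int_0^1t(1-t)L_i'L_l'=i(i+1)I\{i=l\}$. Polarisation completes the proof. ■

**Proof of Theorem 3.1:** *The models.* Choose $y_h\in J_h$. Fix an index $j$ and a function $u$ with $|u|\le1$. Let $V$ be a random sign with $\mathrm E(V\mid\mathbf W)=u(\mathbf W)$, and let $\mathbf X\sim N(\mathbf0,\mathbf I_p)$ be independent of $(V,\mathbf W)$. Independently draw $h$ uniformly from $\{1,\ldots,H\}$. If $h\ge3$, set $Y=y_h$. Otherwise set $Y=y_1$ or $Y=y_2$ according as $V\operatorname{sign}(X_j)$ is $1$ or $-1$.

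Every slice has conditional probability $1/H$ given $\mathbf W$. For any $\mathcal F\not\ni j$, we have $m_{j1}=-m_{j2}=\sqrt{2/\pi}\,u/H$, and the other $m_{jh}$ vanish. By (A1), the trace increment of $j$ is
$$
\frac4{\pi H}\langle u,Ku\rangle.\tag{A2}
$$
If (A2) is at least $\delta$, the model belongs to $\mathcal P(\delta)$ and has $\mathcal A=\{j\}$.

For $u=0$, the law $P_0$ of the sample does not depend on $j$. Choose $j$ with $P_0(j\in\widehat{\mathcal A})\le p^{-1/2}$. For any other law $P$ of the sample, data processing for the Kullback–Leibler divergence gives
$$
P(j\in\widehat{\mathcal A})\le\frac{2\{\mathrm{KL}(P,P_0)+\log2\}}{\log p}.\tag{A3}
$$
The constant $u=\sqrt{H\delta}$ makes (A2) exceed $\delta$ and has $\mathrm{KL}\le nH\delta$. This proves the first bound.

*A prior for $u$.* Put $\delta'=5H\delta$. Let $\Gamma=\sum_if_i\otimes f_i$ attain $\omega(\delta')$, with $\sum_if_i^2\le1$ everywhere. For independent standard normal $z_i$, define
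$$
g=\sum_iz_if_i,\qquad\sigma(w)^2=2-\sum_if_i(w)^2\ge1,\qquad u=2\Phi(g/\sigma)-1,
$$
where $\Phi$ is the standard normal distribution function. The signs can be generated as $V_i=\operatorname{sign}(V_i^*)$, where $V_i^*=\{g(\mathbf W_i)+\sigma(\mathbf W_i)\epsilon_i\}/\sqrt2$ and the $\epsilon_i$ are independent standard normal. Let $P$ be the law of the sample averaged over $g$.

Given the $\mathbf W_i$, the vector $(V_i^*)$ is $N(\mathbf0,\mathbf I+\boldsymbol\Delta)$. The matrix $\boldsymbol\Delta$ has zero diagonal and off-diagonal entries $\Gamma(\mathbf W_i,\mathbf W_l)/2$. Since $\sigma\ge1$, its eigenvalues $x_i$ are at least $-1/2$. The divergence from $N(\mathbf0,\mathbf I)$ is therefore
$$
\tfrac12\sum_i\{x_i-\log(1+x_i)\}\le\tfrac12\sum_ix_i^2=\tfrac18\sum_{i\ne l}\Gamma(\mathbf W_i,\mathbf W_l)^2.
$$
Independent standard normal $V_i^*$ generate $P_0$. Hence $\mathrm{KL}(P,P_0)\le n^2\omega(\delta')^2/8$.

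*The signal under the prior.* The formula for normal orthant probabilities gives
$$
\mathrm E\{u(w)u(w')\}=(2/\pi)\arcsin\{\Gamma(w,w')/2\}.
$$
The Taylor coefficients of $\arcsin$ are nonnegative, and pointwise powers of $\Gamma$ are positive semidefinite. Thus $\rho=\|K^{1/2}u\|$ satisfies $\mathrm E\rho^2\ge\langle\Gamma,K\rangle/\pi\ge\delta'/\pi$.

As a function of $(z_i)$, $\rho$ has squared Lipschitz constant at most $(2/\pi)\|\Gamma\|_2\le2\delta'/\pi$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}(\rho^2)\le(8\delta'/\pi)\,\mathrm E\rho^2\le8(\mathrm E\rho^2)^2.
$$
By the Paley–Zygmund inequality, $\rho^2\ge\delta'/(2\pi)$ with prior probability at least $1/36$. On this event (A2) is at least $10\delta/\pi^2>\delta$. Some $g$ in the event therefore has $\Pr(j\in\widehat{\mathcal A}\mid g)\le36P(j\in\widehat{\mathcal A})$, and (A3) proves the second bound. ■

**Proof of Proposition 3.1:** Put $t=\eta/\omega(\eta)^2$. Let $\Gamma_0$ be the Hilbert–Schmidt projection of $K/t$ onto $\mathcal C$, and set $G=t\Gamma_0\succeq0$. Then
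$$
\langle\Gamma-\Gamma_0,K-G\rangle\le0\qquad\text{for all }\Gamma\in\mathcal C.\tag{A4}
$$
Write $x=\langle\Gamma_0,K\rangle$. The choice $\Gamma=0$ gives $t\|\Gamma_0\|_2^2\le x$.

If $x>\eta$, then $(\eta/x)\Gamma_0$ is feasible in (3), so $\|\Gamma_0\|_2\ge x\omega(\eta)/\eta$. This gives $x^2/\eta\le x$, a contradiction. Hence $x\le\eta$, and $\|G\|_2^2\le t\eta=\eta^2/\omega(\eta)^2$.

For $|m|\le1$, the choice $\Gamma=m\otimes m$ in (A4) gives $\langle m,(K-G)m\rangle\le x\le\eta$.

Finally, let $\phi$ be a unit eigenfunction of $\Gamma_0$ with eigenvalue $\lambda>0$. Then $\Gamma_0-\lambda\phi\otimes\phi\in\mathcal C$, and (A4) gives $t\lambda\le\langle\phi,K\phi\rangle\le1$. Thus $G\preceq I$. ■

**Proof of Theorem 3.2:** Take $c$ so that $c\delta=\eta$. For any fixed $\varepsilon>0$, a large enough constant in the sample size condition ensures that $n$ is large, that $N\ge8R$, and that
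$$
\frac1{N\eta}+\frac{\|G\|_2^2}{N^2\eta^2}\le\frac{\varepsilon}{\log p}.\tag{A5}
$$
We condition on the earlier rounds, so that $\mathcal F$ is fixed and $|\mathcal F|\le N/4$.

*Step 1: a population potential.* Put $\boldsymbol\mu_h(w)=\mathrm E(\mathbf XI_h\mid\mathbf W=w)$ and $\boldsymbol\beta_h=\boldsymbol\Sigma^{-1}\boldsymbol\mu_h$. The residual of $\mathbf X_{\mathcal A^c}$ on $\mathbf X_{\mathcal A}$ is independent of $(Y,\mathbf X_{\mathcal A},\mathbf W)$, so $\boldsymbol\beta_h(w)$ is supported on $\mathcal A$.

Let $\boldsymbol\Omega$ be the covariance matrix of $(X_{j|\mathcal F})_{j\notin\mathcal F}$. Its eigenvalues lie in $[1/\kappa,\kappa]$, and $(m_{jh})_{j\notin\mathcal F}=\boldsymbol\Omega\boldsymbol\beta_{h,\mathcal F^c}$. Independence of $\mathbf X$ and $\mathbf W$ and the Cauchy–Schwarz inequality give, pointwise in $w$,
$$
\sum_h\boldsymbol\mu_h^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu_h\le1,\qquad\sum_h\|\boldsymbol\mu_h\|^2\le\kappa,\qquad\sum_{j\notin\mathcal F}\sum_hm_{jh}^2\le\kappa.\tag{A6}
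$$

Let $\mathbf B$ be the positive semidefinite matrix with entries $B_{jl}=\sum_h\langle\beta_{hj},K\beta_{hl}\rangle$. For $j\in\mathcal A$, apply Condition 2.1(c) to the set of all indices other than $j$. By (A1) and Condition 2.1(b), $B_{jj}\ge\pi_0\delta/\kappa$. Define
$$
\Psi(\mathcal F)=\operatorname{tr}(\boldsymbol\Omega\mathbf B_{\mathcal F^c}),\qquad v_j=\sum_h\langle m_{jh},Km_{jh}\rangle=(\boldsymbol\Omega\mathbf B_{\mathcal F^c}\boldsymbol\Omega)_{jj},
$$
where a set subscript denotes a principal submatrix. By (A6), $\Psi(\varnothing)\le1$. With $\mathcal D=\mathcal A\setminus\mathcal F$,
$$
\Psi(\mathcal F)\ge\frac{\pi_0\delta|\mathcal D|}{\kappa^2},\qquad\sum_{j\in\mathcal D}v_j=\operatorname{tr}(\boldsymbol\Omega_{\mathcal D}^2\mathbf B_{\mathcal D})\ge\frac{\Psi(\mathcal F)}\kappa.\tag{A7}
$$
For $\mathcal N\subseteq\mathcal F^c$, the Schur complement formula gives
$$
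\Psi(\mathcal F)-\Psi(\mathcal F\cup\mathcal N)=\operatorname{tr}\{\boldsymbol\Omega_{\mathcal N}^{-1}(\boldsymbol\Omega\mathbf B_{\mathcal F^c}\boldsymbol\Omega)_{\mathcal N}\}\ge\frac1\kappa\sum_{j\in\mathcal N}v_j.\tag{A8}
$$

Call $j\in\mathcal D$ *strong* if $v_j\ge\pi_0\delta/(2\kappa^3)=2H\kappa\eta$. By (A7), the sum of $v_j$ over strong indices is at least $\Psi(\mathcal F)/(2\kappa)$.

Steps 2 and 3 show that each strong index is selected with probability at least $1/2$. By (A8), each round then multiplies $\mathrm E\Psi$ by at most $1-1/(4\kappa^2)$. Thus $\mathrm E\Psi(\widehat{\mathcal A})\le n^{-2}$. Markov's inequality and (A7) give $\Pr(\mathcal A\not\subseteq\widehat{\mathcal A})\le C/(\delta n^2)\le C/n$, as required.

*Step 2: few statistics are large.* By the Gaussian bound on the smallest singular value, the Gram matrix of $\mathbf X_{\mathcal F}$ on $\mathcal B_1$ is at least $N\mathbf I/(16\kappa)$, except with probability $e^{-N/32}$. Given such a design, $\mathbf e_j=\hat{\mathbf a}_j-\mathbf a_j$ is centred normal with covariance at most $16\kappa^2\mathbf I/N$. On a fresh observation, the conditional mean of $\xi_{jh}$ given $\mathcal B_1$ and $\mathbf W$ is
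$$
\tilde m_{jh}=m_{jh}-\mathbf e_j^\top\boldsymbol\mu_{h,\mathcal F}.
$$
A nonnegative quadratic form in a centred normal vector exceeds $C\log p$ times its mean with probability at most $p^{-3}$. Using this fact, (A6) and a chi-squared tail bound, we obtain, simultaneously for all $j,h$ and with probability at least $0.95$,
$$
\|\mathbf e_j\|^2\le C,\qquad\|\tilde m_{jh}-m_{jh}\|^2\le\frac{C\log p}N,\qquad\sum_{i\in\mathcal B_3}(\tilde m_{jh}-m_{jh})(\mathbf W_i)^2\le C\log p.\tag{A9}
$$

Condition on $\mathcal B_1$, $\mathcal B_2$ and the $\mathbf W_i$ in $\mathcal B_3$, and suppose that (A9) holds. Then $S_{jh}$ is a combination of independent variables $\xi_{jh,i}$ whose coefficient vector has norm at most one. Each $|\xi_{jh,i}|$ is dominated by the modulus of a centred normal variable of bounded variance. A sub-Gaussian union bound and the Cauchy–Schwarz inequality give, with probability at least $0.95$,
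$$
S_{jh}\le C\sqrt{\log p}+\Big\{\sum_{i\in\mathcal B_3}m_{jh}(\mathbf W_i)^2\Big\}^{1/2}\qquad\text{for all }j,h.
$$
By (A6), at most $s_0$ indices $j$ have $\sum_{h,i}m_{jh}(\mathbf W_i)^2>\kappa N/s_0$. Also $\kappa N/s_0\le8\kappa R\le C\log p$. Hence, with probability at least $0.9$, at most $s_0$ indices have $\max_hS_{jh}>C_1\sqrt{\log p}$. The constant $C_1$ does not depend on $\varepsilon$.

*Step 3: a strong index has a large statistic.* For a strong $j$, choose $h$ with $\langle m,Km\rangle\ge2\kappa\eta$, and drop the subscripts $j,h$. Since $|m|\le\sqrt\kappa$, (4) gives $\langle m,Gm\rangle\ge\kappa\eta$.

Condition on a batch $\mathcal B_1$ satisfying the first two bounds in (A9). For small $\varepsilon$, we have $\|\tilde m-m\|^2\le\eta/4$. As $0\preceq G\preceq I$,
$$
Q:=\langle\tilde m,G\tilde m\rangle\ge\eta/4,\qquad\|G\tilde m\|^2\le Q.
$$
Put $v=Q/N+\|G\|_2^2/N^2$. By (A5), $v/Q^2\le16\varepsilon/\log p$.

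The two-sample U-statistic $U=N^{-1}\sum_{i\in\mathcal B_3}\xi_i\hat g(\mathbf W_i)$ has mean $Q$. Since $\mathrm E(\xi^2\mid\mathbf W)\le C$,
$$
\operatorname{Var}(U)\le C\Big(\frac{\|G\tilde m\|^2}N+\frac{\|G\|_2^2}{N^2}\Big)\le Cv,\qquad
\mathrm E\sum_{i\in\mathcal B_3}\hat g(\mathbf W_i)^2\le N\|G\tilde m\|^2+C\|G\|_2^2\le CN^2v.
$$
With probability at least $0.8$, we therefore have $U\ge Q/2$ and $\sum_i\hat g(\mathbf W_i)^2\le10CN^2v$. On this event $S_{jh}\ge Q/(2\sqrt{10Cv})$, which exceeds $C_1\sqrt{\log p}$ for small $\varepsilon$. Together with Step 2, this shows that $j$ is selected with probability at least $1/2$. ■

Proposition 3.2 rests on the following lemma. Write $B_d=d^{-\gamma/2}k^{1/2}$.

**Lemma A.1:** *For each $\theta\ge2$, some density $d$ attains the infimum in (5) and satisfies*
$$
\sum_i\tau_i^\theta\phi_i(w)^2=Z(\theta)\,d(w)\quad\text{almost everywhere},\tag{A10}
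$$
*where $\tau_i$ are the positive eigenvalues of $B_dB_d^*$ and $\phi_i$ are orthonormal eigenfunctions. If $\theta>2$, every minimiser satisfies (A10).*

**Proof of Lemma A.1:** For $\theta=2$, the operator $B_d$ does not depend on $d$, and we define $d$ by (A10). It is positive because $L_0=1$.

Let $\theta>2$. Duality of Schatten norms gives
$$
F(d):=\|B_d\|_{2\theta}^2=\sup\int d^{-\gamma}\sum_i(k^{1/2}g_i)^2,\tag{A11}
$$
where the supremum is over finite families with $\|\sum_ig_i\otimes g_i\|_{\theta/(\theta-1)}\le1$. Thus $F$ is convex. By Fatou's lemma it is lower semicontinuous under almost everywhere convergence.

The theorem of Komlós (1967) states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Applied to a minimising sequence, it gives $d\ge0$ with $\int d\le1$ and $F(d)\le Z(\theta)^{1/\theta}$. Taking $g_1=1$ in (A11) shows that $d>0$ almost everywhere. Homogeneity forces $\int d=1$.

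Let $d$ be any minimiser. For bounded $h$, the objective at the density $de^{th}/\int de^{th}$ is
$$
\Big(\int de^{th}\Big)^{\gamma\theta}\operatorname{tr}(B_d^*e^{-t\gamma h}B_d)^\theta.
$$
The map $A\mapsto\|A\|_\theta^\theta$ is differentiable on the Schatten class, with derivative $\theta A^{\theta-1}$ at $A\succeq0$. The derivative in $t$ vanishes at zero, so $Z(\theta)\int dh=\operatorname{tr}\{(B_dB_d^*)^\theta h\}$. Since $h$ is arbitrary, (A10) follows. ■

**Proof of Proposition 3.2:** For a density $d$ with finite objective, put $D=d^{\otimes q}$ and $B=B_d^{\otimes q}=D^{-\gamma/2}K^{1/2}$.

(a) First let $\Gamma\in\mathcal C$ be supported on a set where $D$ and $1/D$ are bounded. The analytic family $D^{z/2}\Gamma^{1/2}$ has Schatten 4-norm $\|\Gamma\|_2^{1/2}$ on $\operatorname{Re}z=0$. On $\operatorname{Re}z=1$ its squared Hilbert–Schmidt norm is $\int D(w)\Gamma(w,w)\,dw\le1$.

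The three-lines theorem for Schatten classes (Simon 2005, Chapter 2) bounds the intermediate norm by the weighted geometric mean of the boundary norms. Here it gives
$$
\|D^{\gamma/2}\Gamma^{1/2}\|_s\le\|\Gamma\|_2^{(1-\gamma)/2},\qquad\frac1s=\frac{1-\gamma}4+\frac\gamma2=\frac12-\frac1{2\theta}.
$$
Since $\Gamma^{1/2}K^{1/2}=(D^{\gamma/2}\Gamma^{1/2})^*B$, Hölder's inequality yields
$$
\langle\Gamma,K\rangle=\|\Gamma^{1/2}K^{1/2}\|_2^2\le\|\Gamma\|_2^{2/\theta}\|B_d\|_{2\theta}^{2q}.
$$
For general $\Gamma$, apply this to $1_E\Gamma1_E$ with $E=\{1/M\le D\le M\}$, and let $M\to\infty$. Raising to the power $\theta$ and minimising over $d$ proves (a).

(b) Scaling and tensor products of feasible kernels show that
$$
\omega_q(t\delta)\le t\,\omega_q(\delta)\quad(0<t\le1),\qquad\omega_{q+q'}(\delta\delta')\le\omega_q(\delta)\,\omega_{q'}(\delta').
$$
By superadditivity, the limit $\Lambda(r)$ in (b) exists for $r\ge0$ and equals the supremum over $q$. It is finite by (a). The same inequalities show that $\Lambda$ is midpoint concave and that $\Lambda(r+t)\ge\Lambda(r)+2t$ for $t\ge0$. Hence $\Lambda$ is concave and continuous on $(0,\infty)$.

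Fix $r>0$, and let $\theta\ge2$ be the slope of a supporting line at $r$. Any $\Gamma\in\mathcal C$ with $\langle\Gamma,K\rangle=e^{-r'q}$ has $r'\ge0$, and therefore
$$
\frac1q\log\frac{\langle\Gamma,K\rangle^\theta}{\|\Gamma\|_2^2}\le\Lambda(r')-\theta r'\le\Lambda(r)-\theta r.\tag{A12}
$$
We construct kernels for which the left side approaches $\log Z$, where $Z=Z(\theta)$.

Take $d$ from Lemma A.1. Let $(\tau_\alpha,\phi_\alpha)$ be the product eigenpairs of $BB^*$, and put $\rho_\alpha=\tau_\alpha^\theta/Z^q$. The measure $\rho_\alpha\phi_\alpha(w)^2\,dw$ on pairs $(\alpha,w)$ is the $q$th power of a fixed probability measure.

Given $\varepsilon\in(0,1)$, choose an integer $M$ such that one factor gives mass at least $1-\varepsilon$ to $\{|\log\tau_i|\le M,\ |\log d|\le M\}$. By the pigeonhole principle, there are $x,y>0$ for which the sets
$$
\mathcal S=\{\alpha:x\le\tau_\alpha<ex\},\qquad E=\{w:y\le D(w)<ey\}
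$$
satisfy
$$
\mu:=\sum_{\alpha\in\mathcal S}\rho_\alpha\int_E\phi_\alpha^2\ge\frac{(1-\varepsilon)^q}{(2Mq+1)^2}.
$$
Define
$$
\Gamma=(ey)^{\gamma-1}\sum_{\alpha\in\mathcal S}\rho_\alpha\,f_\alpha\otimes f_\alpha,\qquad f_\alpha=1_ED^{-\gamma/2}\phi_\alpha.
$$
By (A10), its diagonal is at most $1_E\{D/(ey)\}^{1-\gamma}\le1$, so $\Gamma\in\mathcal C$. Multiplication by $1_ED^{-\gamma/2}$ has norm at most $y^{-\gamma/2}$. Hence
$$
\|\Gamma\|_2^2\le y^{-2}\sum_{\alpha\in\mathcal S}\rho_\alpha^2\le y^{-2}(ex)^\theta Z^{-q}.
$$
Also $\langle f_\alpha,Kf_\alpha\rangle=\|B^*1_E\phi_\alpha\|^2\ge\tau_\alpha(\int_E\phi_\alpha^2)^2$. Since $\sum_\alpha\rho_\alpha=1$, the Cauchy–Schwarz inequality gives $\langle\Gamma,K\rangle\ge(ey)^{-2/\theta}x\mu^2$. The numbers $x$ and $y$ now cancel:
$$
\frac{\langle\Gamma,K\rangle^\theta}{\|\Gamma\|_2^2}\ge e^{-2-\theta}\mu^{2\theta}Z^q.
$$
Insert this in (A12). Letting $q\to\infty$ and then $\varepsilon\to0$ gives $\Lambda(r)\ge\theta r+\log Z(\theta)$. Part (a) supplies the reverse inequality for the infimum. ■

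**Proof of Theorem 3.3:** By Proposition 4.1, $\log Z$ is bounded away from zero on compact sets. The numerator in (6) is positive at $\theta=2$ and negative for large $\theta$. Thus $0<a^*<\infty$.

(b) For every $\theta\ge2$,
$$
\theta b_0+b_1+a\log Z(\theta)\ge\max\{\theta b_0,\ 2+(a-a^*)\log Z(\theta)\}.
$$
The infimum of the left side therefore exceeds 2. Proposition 3.2(b), the monotonicity of $\omega_q$ and the continuity of $\Lambda$ give
$$
\omega_q(5H\delta)^{-2}=n^{\inf_\theta\{\theta b_0+a\log Z(\theta)\}+o(1)}.
$$
Hence $n^2\omega_q(5H\delta)^2/\log p\to0$, and Theorem 3.1 applies.

(a) Choose $\theta$ with $\theta b_0+b_1+a\log Z(\theta)<2$. By Proposition 3.2(a) and $b_0+b_1<1$, there is $\varepsilon>0$ such that $n_*(c\delta)=O(n^{1-\varepsilon})$ for each fixed $c$. Theorem 3.2 settles the case of known marginals.

For unknown marginals, put $n_b=\lceil C_2q/\delta\rceil$. Use half of the sample to cut each coordinate at empirical quantiles into $n_b$ bins. The bin probabilities have beta distributions with means $\{1+O(n_b/n)\}/n_b$. Since $n/n_b\gg q^2\log n$, with probability tending to one all of them are within a factor $2^{1/q}$ of $1/n_b$. Condition on such bins.

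In each remaining observation, replace a coordinate in the $i$th bin by an independent uniform variable on $((i-1)/n_b,\,i/n_b)$. The resulting vector $\widetilde{\mathbf W}$ has a density $\varrho$ between $1/2$ and $2$. For a function $m$ of $\mathbf W$, define a function on $[0,1]^q$ by
$$
\bar m=\varrho\,\mathrm E\{m(\mathbf W)\mid\widetilde{\mathbf W}=\cdot\,\}.
$$
Then $\mathrm E\{m(\mathbf W)g(\widetilde{\mathbf W})\}=\int\bar mg$, $\sup|\bar m|\le2\sup|m|$ and $\|\bar m\|^2\le2\|m\|^2$. We claim that if $|m|\le\sqrt\kappa$, then
$$
\langle\bar m,k^{\otimes q}\bar m\rangle\ge\tfrac14\langle m,Km\rangle-Cq/n_b.\tag{A13}
$$

Each quadratic form is an expectation over thresholds of $\sum_lx_l^2/\pi_l$, where $\pi_l$ is the mass of a stratum and $x_l$ is the integral of the function over it. Round every threshold coordinate up to a bin edge. This changes the stratum on a set of mass at most $2q/n_b$. The function $x^2/\pi$ is Lipschitz on $\{|x|\le2\sqrt\kappa\,\pi\}$, so each form changes by at most $Cq/n_b$. After rounding, the two forms have the same $x_l$. Their stratum masses agree within a factor 2, and so do their threshold probabilities. This proves (A13).

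Now run the procedure with $\widetilde{\mathbf W}$, using the operator $G$ for the uniform distribution at level $\eta/32$. Steps 1 and 2 of the proof of Theorem 3.2 are unchanged, since they do not use the form of the weight function.

In Step 3, a large $C_2$ and (A13) give $\langle\bar m,k^{\otimes q}\bar m\rangle\ge\kappa\eta/4$ for a strong index. Then (4) gives $\langle\bar m,G\bar m\rangle\ge\kappa\eta/8$. The rest of Step 3 applies with $m$ and $\tilde m$ replaced by their barred versions. Since $\varrho\le2$, its bounds change only by constant factors. ■

**Proof of Proposition 3.3:** For $\theta\ge2$, we have $\zeta(\theta)-1\le4\{\zeta(2)-1\}2^{-\theta}$. Taking $\theta=\log_2q$ in Proposition 3.2(a) gives $\omega_q(\delta)^{-2}\le4q^{\log_2(1/\delta)}$ for $q\ge4$.

For the other bound, put $l=\lfloor\log_2(1/\delta)\rfloor-2$ and $M=\binom ql$. For sets $\mathcal S$ of $l$ coordinates, the functions $\phi_{\mathcal S}(w)=\prod_{i\in\mathcal S}L_1(w_i)$ are orthonormal eigenfunctions of $K$ with eigenvalue $2^{-l}$. The average $U=M^{-1}\sum_{\mathcal S}\phi_{\mathcal S}^2$ is a U-statistic with a fixed bounded kernel and mean one. Hence $\int_EU\to1$ for $E=\{U\le2\}$.

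Let $\Gamma=(2M)^{-1}\sum_{\mathcal S}(1_E\phi_{\mathcal S})\otimes(1_E\phi_{\mathcal S})$. Then $\Gamma\in\mathcal C$ and $\|\Gamma\|_2^2\le1/(4M)$. For large $q$,
$$
\langle\Gamma,K\rangle\ge\frac{2^{-l}}{2M}\sum_{\mathcal S}\Big(\int_E\phi_{\mathcal S}^2\Big)^2\ge2^{-l-1}\Big(\int_EU\Big)^2\ge\delta.
$$
Thus $\omega_q(\delta)^{-2}\ge4\binom ql$. ■

**Proof of Proposition 4.1:** Write $\zeta=\zeta(\theta)$, and let $f=\zeta^{-1}\sum_{i\ge0}\lambda_i^\theta L_i^2$. This is a probability density with $f\ge1/\zeta$. Since $L_i^2\le2i+1$, with equality at the endpoints, $f$ is continuous and $f(1)>1$. Thus $d=1$ cannot be a minimiser satisfying (A10), and $Z(\theta)<\zeta$ for $\theta>2$.

In (A11), let $\sum_ig_i\otimes g_i$ increase to $k^{\theta-1}/\zeta^{1-1/\theta}$. This gives $F(d)\ge\zeta^{1/\theta}\int fd^{-\gamma}$. With $\alpha=1/(1+\gamma)$, Hölder's inequality gives $\int f^\alpha\le(\int fd^{-\gamma})^\alpha$. Therefore
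$$
Z(\theta)\ge\zeta\Big(\int f^\alpha\Big)^{\theta/\alpha}.
$$
Let $\sigma^2$ be the variance of $\zeta f$ under the uniform distribution. Taylor's theorem and $f\ge1/\zeta$ give $\int f^\alpha\ge1-y$, where $y=\alpha(1-\alpha)\sigma^2/2$.

We have $\operatorname{Var}(L_1^2)=4/5$ and $\operatorname{Var}(L_i^2)\le2i$. Hence
$$
2^\theta\sigma\le\sqrt{4/5}+\sum_{i\ge2}\frac{4\sqrt{2i}}{i^2(i+1)^2}<1.3.
$$
It follows that $y<0.014$ and $-\log(1-y)\le1.02y$. Since $\theta(1-\alpha)\le\theta-2$,
$$
\log\zeta-\log Z(\theta)\le0.51(\theta-2)\sigma^2\le(\theta-2)4^{-\theta}.
$$
Finally, $\log\zeta\ge\log(1+2^{-\theta})\ge0.89\cdot2^{-\theta}$ and $(\theta-2)2^{-\theta}\le0.133$. These give the first inequality of the proposition. ■

**Proof of Proposition 4.2:** We may take $\mathbf W$ uniform on $[0,1]^q$.

(a) For a threshold independent of two observations, they share a stratum with probability $[\int_0^1\{t^2+(1-t)^2\}\,dt]^q=(2/3)^q$. If the threshold is one of the two observations, the probability is $2^{-q}$. The union bound is $O\{n^3(2/3)^q\}$, which tends to zero because $7.5\log(3/2)>3$.

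(b) Use the model from the proof of Theorem 3.1 with $u(w)=\operatorname{sign}(w_1-\frac12)\operatorname{sign}(w_2-\frac12)$. Then
$$
\langle u,Ku\rangle=\Big(2\int_0^{1/2}\frac t{1-t}\,dt\Big)^2=(2\log2-1)^2,
$$
and (A2) gives the stated $\delta$. Given any single coordinate of $\mathbf W$, the sign $V$ is fair and independent of $\mathbf X$. So is $V\operatorname{sign}(X_j)$. Hence $Y$ and $\mathbf X$ are independent in every stratum defined by that coordinate. ■
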